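\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}

\title{Identification and Inference for Treatment Effect Distributions, Uniformly in Rank Stickiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

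\begin{document}
\maketitle

\begin{abstract}
A rank stickiness parameter $\rho$ identifies the joint law of two potential outcomes as an entropic optimal transport coupling. Sensitivity analysis varies $\rho$ up to rank preservation, $\rho=1$, where the known stability constants for general marginals diverge. We prove that for scalar outcomes the joint distribution function has one modulus of continuity, valid for all $\rho\in[0,1]$ and all marginals. A change of $\eta$ in the marginal distribution functions moves it by at most $C\eta\log(e/\eta)$, and this is sharp up to a $\log\log$ factor. The empirical coupling obeys a distribution-free Dvoretzky--Kiefer--Wolfowitz inequality at rate $n^{-1/2}$, simultaneously in $\rho$. It also satisfies a central limit theorem as a process indexed by $\rho$ and the outcomes, with no assumption on the marginals, away from the quantile--quantile curve at $\rho=1$. For continuous positive densities on an interval, the central limit theorem for the Sinkhorn potentials holds uniformly over $0<\rho<1$. We deduce root-$n$ Wasserstein bounds for the treatment effect distribution, and bootstrap bands for its integrated tail that cover the whole sensitivity path.
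\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} treatment effect distribution, entropic optimal transport, total positivity, stability, uniform inference, sensitivity analysis.}

\section{Introduction}

An analyst who reports how the gains from a program are distributed must take a stand on something no experiment reveals: how the two potential outcomes of one person are paired. \citet{Liang} reduces this to the choice of one number, the rank stickiness $\rho$. Given the laws $\mu,\nu$ of $Y_0,Y_1$, the joint law is taken to be the Bregman-Sinkhorn copula
\begin{equation}\label{eq:def}
\pi_\rho=\operatorname*{argmax}_{\pi\in\Pi(\mu,\nu)}\Bigl\{\int xy\dd\pi-\epsilon(\rho)\,\mathsf{KL}(\pi\mid\mu\otimes\nu)\Bigr\},\qquad\epsilon(\rho)=\frac{1-\rho}{\rho}.
\end{equation}
For marginals with positive densities on a compact set, Theorem 4.2 of that paper shows that $(\mu,\nu,\rho)$ determines $\pi_\rho$. Its Theorem 4.4 gives a Gaussian limit for the empirical dual potentials at each fixed $\rho<1$, and its Theorem 4.3 treats the map at $\rho=1$ by a separate argument.

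The data carry no information about $\rho$, so in practice one reports the path $\rho\mapsto\pi_\rho$. The values of interest lie near one: the simulations in \citet{Liang} use $0.9\le\rho\le1$. Theorems for fixed $\rho$ do not cover this use. They leave open that identification becomes arbitrarily weak as $\rho\to1$.

The literature on entropic transport does not settle the question. Uniqueness goes back to \citet{Csiszar}, and \citet{GNB} prove existence and qualitative stability for arbitrary marginals. Quantitative bounds for general marginals have constants that diverge as $\epsilon\to0$ \citep{DDD,EN,CCL,DNP}. So do the finite-sample bounds for potentials of \citet{RS}, \citet{GNS} and \citet{Bel}. Functional limit theorems are available for fixed $\epsilon>0$ \citep{GLN,GKRS,AMR}, and for the unregularized potential between smooth marginals in dimension at most three \citep{GMS}. Two works are closest to ours in allowing $\epsilon$ to vanish. \citet{Mordant} derives pointwise limits for smooth densities when $\epsilon_n\to0$ at restricted rates. \citet{KW} bound the squared $L^2$ distance from an entropic map to a regular Brenier map with constants free of $\epsilon$, up to an additive term of order $\epsilon$. Neither gives a root-$n$ bound or a limit law for the whole path.

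We show that for scalar outcomes both the dependence on $\rho$ and the assumptions on the marginals can be removed. Let $H_\rho$ be the distribution function of $\pi_\rho$, and $H_{n,\rho}$ its plug-in estimate from $n$ observations of each marginal. Theorem~\ref{thm:id} strengthens identifiability to a universal modulus of continuity for $(\mu,\nu)\mapsto H_\rho$. Theorem~\ref{thm:dkw} gives
\[
\sup_{\mu,\nu}\ \E\sup_{0\le\rho\le1}\|H_{n,\rho}-H_\rho\|_\infty\le\frac{C}{\sqrt n},
\]
with Gaussian tails. Here $\mu,\nu$ range over all laws on $\R$, including those with atoms, gaps or no moments. Theorem~\ref{thm:clt} gives the limit process, jointly in $\rho$. Theorem~\ref{thm:pot} makes the limit theorem for the potentials uniform over $0<\rho<1$, with no relation imposed between $\rho$ and $n$.

The proofs rest on the total positivity of the kernel $e^{xy/\epsilon}$, which holds equally for every $\epsilon$. We use it to show that the influence functions of $H_\rho$, written in rank coordinates, all lie in one small compact set. The argument is scalar, and Proposition~\ref{prop:sharp} shows that no modulus free of $\rho$ exists for outcomes in $\R^2$. We do not extend the multivariate statements of \citet{Liang}, nor the sup-norm limit proved there for the map at $\rho=1$.

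Our notation is as follows. The distribution functions of $\mu,\nu$ are $F,G$, and primes or indices on a measure are inherited by the objects built from it. Dots denote derivatives. For a function $w$, $\osc w=\sup w-\inf w$, and $\var w$ is its total variation. We write $(u\oplus v)(x,y)=u(x)+v(y)$, $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$, and $W_1$ for the Wasserstein distance. The letter $C$ denotes universal constants, which we do not optimize. Weak convergence $\rightsquigarrow$ is understood with outer expectations. Bounded outcomes are placed in $[0,L]$, which a common shift always achieves.

\section{Rank Violations and Total Positivity}\label{sec:tp}

\subsection{The Coupling for Arbitrary Marginals}

We use the following result of \citet[Theorems 1.3 and 1.4]{GNB}, applied to the cost $(x-y)^2/(2\epsilon(\rho))$ with $1/\epsilon(0)=0$. For all laws $\mu,\nu$ on $\R$ and $\rho\in[0,1)$, exactly one coupling $\pi_\rho\in\Pi(\mu,\nu)$ has a density of the form $z_0(x)z_1(y)e^{xy/\epsilon(\rho)}$ with respect to $\mu\otimes\nu$, with $z_0,z_1$ positive and measurable. It solves \eqref{eq:def} when second moments are finite, and it is weakly continuous in $(\mu,\nu,\rho)$. We let $\pi_1$ be the comonotonic coupling, so that $H_1(s,t)=\min\{F(s),G(t)\}$.

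If the supports are finite and $\rho<1$, then $\pi=\pi_\rho$ is a positive matrix with
\begin{equation}\label{eq:tp}
\pi(x,y')\pi(x',y)=e^{-(x'-x)(y'-y)/\epsilon}\,\pi(x,y)\pi(x',y')\le\pi(x,y)\pi(x',y')
\end{equation}
for $x\le x'$ and $y\le y'$. The inequality is total positivity of order two, or TP$_2$; see \citet{Karlin}. By the Cauchy--Binet formula, products of TP$_2$ matrices are TP$_2$.

\subsection{Influence Functions}

Until Section~\ref{sec:main}, $\pi$ is a positive probability matrix on a product of two finite subsets of $\R$, with marginals $\mu,\nu$.

\begin{definition}[Influence functions]
The influence functions of $f(x,y)$ are the functions $u,v$ with $\int u\dd\mu=\int v\dd\nu=0$ such that $u\oplus v$ is the $L^2(\pi)$ projection of $f-\int f\dd\pi$ onto the additive functions.
\end{definition}

This linearization is standard \citep{BRW,GLN}; we recall the argument. Send an additive function $w$ to the two marginals of $w\pi$. If both vanish, then $\int w^2\dd\pi=0$. Counting dimensions, this map is a bijection onto the pairs of signed measures of equal mass. Now join two pairs of finitely supported marginals by $\mu_\tau=(1-\tau)\mu+\tau\mu'$ and $\nu_\tau=(1-\tau)\nu+\tau\nu'$, and fix $\rho<1$. By the inverse function theorem, their coupling is differentiable in $\tau\in(0,1)$, with an additive logarithmic derivative. Hence
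\begin{equation}\label{eq:path}
\int f\dd(\pi'_\rho-\pi_\rho)=\int_0^1\Bigl\{\int u_\tau\dd(\mu'-\mu)+\int v_\tau\dd(\nu'-\nu)\Bigr\}\dd\tau,
\end{equation}
where $u_\tau,v_\tau$ are the influence functions of $f$ under the coupling of $(\mu_\tau,\nu_\tau)$.

\begin{proposition}[Bounded influence]\label{prop:bdd}
If $\pi$ is TP$_2$ and $f(x,y)=\one\{x\le s\}h(y)$ with $|h|\le1$, then $\osc u\le11$.
\end{proposition}

Near $\rho=1$ we also need to know that a gross rank violation has little influence.

\begin{proposition}[Influence of rank violations]\label{prop:small}
Let $A,B$ be sets of pairs with $\pi(B)\ge c>0$. Suppose that $\pi(x,y)\pi(x',y')\le\vartheta\,\pi(x,y')\pi(x',y)$ for all $(x,y)\in A$ and $(x',y')\in B$. Then both influence functions of $\one_A$ have oscillation at most $24\vartheta/c^2$.
\end{proposition}

\section{The Copula in Rank Coordinates}\label{sec:rank}

Bounded influence gives stability in total variation. Empirical measures need not converge in that distance, so we must also control how often $u$ oscillates.

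\subsection{Rank Kernels}

Let $\pi$ be TP$_2$. Assign to each atom $x$ of $\mu$ the cell $(F(x-),F(x)]$, and likewise for $\nu$. We regard a function of $x$ as a step function of the rank $a\in(0,1]$, and a function of $y$ as a step function of $b\in(0,1]$. In particular, $\pi(x,y)/(\mu(x)\nu(y))$ becomes a function $p(a,b)$. It is positive, TP$_2$, doubly stochastic, and constant on products of cells. We call any such function a \emph{rank kernel}, and set
\begin{gather*}
Pw(a)=\int_0^1p(a,b)w(b)\dd b,\qquad\Phi(a,b)=\int_0^bp(a,b')\dd b',\\
m(t)=\iint_{a\le t<b}p=\iint_{b\le t<a}p.
\end{gather*}
The continuous function $m$ measures the mass that crosses rank $t$. It vanishes at $0$ and $1$ and is positive in between. It serves as a local bandwidth, in place of $\epsilon$.

\begin{lemma}[Kernel estimates]\label{lem:ker}
Let $p$ be a rank kernel and $\delta=1/200$.
\begin{enumerate}
\item[(i)] For $b\le b'$, the ratio $\Phi(a,b)/\Phi(a,b')$ is nonincreasing in $a$. In particular, so is $\Phi(a,b)$.
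\item[(ii)] Let $\ell>0$, $m(t)\le\ell$, $m(t')\le\ell$ and $t'-t\ge201\ell$. Then $\Phi(a,t)\le\delta\,\Phi(a,t')$ for $a\ge t'$, and $\Phi(a,t')\ge1-\delta$ for $a\le t$.
\item[(iii)] Let $0<b<1$. Then $\var p(\cdot,b)\le4/m(b)$. For $\sigma\ge b$, the variation of $p(\cdot,b)$ on $[\sigma,1]$ is at most $p(\sigma,b)+2\Phi(\sigma,b)/m(b)$.
\end{enumerate}
\end{lemma}

\subsection{Localization}

Let $f=\one\{x\le s\}h(y)$ with $|h|\le1$, and put $\sigma=F(s)$. We assume $0<\sigma<1$, since otherwise $u=0$. Draw $(A,B)$ from $p$, and let $A'$ be a copy of $A$ that is conditionally independent of it given $B$. Eliminating $v$ from the normal equations of the projection gives
\begin{equation}\label{eq:poisson}
u(a)=\E\bigl[u(A')+h(B)\bigl(\one\{a\le\sigma\}-\one\{A'\le\sigma\}\bigr)\bigm|A=a\bigr].
\end{equation}
The density $k(a,a')=\int p(a,b)p(a',b)\dd b$ of $(A,A')$ is a symmetric rank kernel. Write $K$ for its operator and $m_k$ for its crossing mass. Let $\bar u$ equal $u(0+)$ on $(0,\sigma]$ and $u(1)$ on $(\sigma,1]$.

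By Lemma~\ref{lem:ker}(iii), $K$ smooths well where $m_k$ is large. Our main estimate says that $u-\bar u$ has little mass elsewhere.

\begin{proposition}[Localization]\label{prop:loc}
For every $\ell>0$, $\int_{\{m_k\le\ell\}}|u-\bar u|\dd a\le C\ell$.
\end{proposition}

\begin{proposition}[Nearly bounded variation]\label{prop:bv}
For every $r\in(0,1]$ there is a function $g$ with $\var g\le C\log(e/r)$ and $\|u-g\|_1\le Cr$.
\end{proposition}

\subsection{A Universal Class of Influence Functions}

Let $E_j$ average over the dyadic intervals of length $2^{-j}$, so that $\|g-E_jg\|_1\le2^{-j}\var g$. By Propositions~\ref{prop:bdd} and \ref{prop:bv}, there is a universal $C_0$ such that $u$ belongs to
\[
\cU=\Bigl\{w:\ \int_0^1w=0,\ \ |w|\le11,\ \ \|w-E_jw\|_1\le C_0(j+1)2^{-j}\text{ for all }j\ge0\Bigr\}.
\]
This set is closed and totally bounded in $L^1(0,1)$, hence compact. For $f=\one\{x\le s,y\le t\}$, symmetry gives $v\in\cU$ as well.

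Let $\cC$ be the space of functions $\gamma$ on $[0,1]$ that vanish at both ends and have finite norm $[\gamma]=\sup_{a\ne a'}|\gamma(a)-\gamma(a')|/|a-a'|^{1/4}$. For $w\in\cU$ and $\gamma\in\cC$, define a dyadic version of the integral of \citet{Young},
\begin{equation}\label{eq:pair}
\langle w,\gamma\rangle=\sum_{j\ge0}\int(E_{j+1}w-E_jw)\dd\gamma.
\end{equation}
The $j$th term is bounded by $\|E_{j+1}w-E_jw\|_1\,2^{3(j+1)/4}[\gamma]\le C(j+1)2^{-j/4}[\gamma]$. Thus $|\langle w,\gamma\rangle|\le C[\gamma]$. Moreover, $\langle w_n,\gamma_n\rangle\to\langle w,\gamma\rangle$ whenever $w_n\to w$ in $\cU$ and $\gamma_n\to\gamma$ uniformly with $[\gamma_n]$ bounded. For Lipschitz $\gamma$, the pairing equals $\int w\dot\gamma$.

\section{Identification and Inference}\label{sec:main}

\subsection{Identification}

For two laws on $\R$, set
\[
\kappa(\mu,\mu')=\|F-F'\|_\infty,\qquad d(\mu,\mu')=\sup_{I\text{ interval}}\frac{|\mu(I)-\mu'(I)|}{(\mu(I)+\mu'(I))^{1/4}},
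\]
with $0/0=0$. Note that $\kappa\le2d$. Let
\[
D(\mu,\mu')=\min\Bigl\{\|\mu-\mu'\|_{\rm TV},\ \ \kappa(\mu,\mu')\log\frac{e}{\kappa(\mu,\mu')},\ \ d(\mu,\mu')\Bigr\}.
\]

\begin{theorem}[Identifiability, uniformly in $\rho$]\label{thm:id}
For all laws $\mu,\nu,\mu',\nu'$ on $\R$,
\[
\sup_{0\le\rho\le1}\|H_\rho-H'_\rho\|_\infty\le C\{D(\mu,\mu')+D(\nu,\nu')\}.
\]
If the four laws are supported in $[0,L]$, the same bound holds for $L^{-1}\sup_{0\le\rho\le1}W_1(\pi_\rho,\pi'_\rho)$.
\end{theorem}

\begin{proof}
By symmetry and the triangle inequality, we may assume $\nu'=\nu$. We prove that for all $s$ and all measurable $h$ with $|h|\le1$,
\begin{equation}\label{eq:one}
\Bigl|\int\one\{x\le s\}h(y)\dd(\pi'_\rho-\pi_\rho)\Bigr|\le C\,D(\mu,\mu').
\end{equation}
Taking $h=\one\{y\le t\}$ then gives the first claim. The second follows by writing a smooth $1$-Lipschitz function as $f(x,y)=f(L,y)-\int_0^L\one\{x\le s\}\,\partial_xf(s,y)\dd s$.

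Suppose first that the supports are finite, $\mu\ne\mu'$ and $\rho<1$. For $\tau\in(0,1)$, let $\gamma_\tau$ be the continuous function that is affine on each cell of $\mu_\tau$ and satisfies $\gamma_\tau(F_\tau(x))=F'(x)-F(x)$ for all $x$. Then
\begin{equation}\label{eq:gamma}
\int u_\tau\dd(\mu'-\mu)=\int_0^1u_\tau\dot\gamma_\tau=\langle u_\tau,\gamma_\tau\rangle.
\end{equation}
Put $\tau_*=\min(\tau,1-\tau)$. Since $\mu+\mu'\le\mu_\tau/\tau_*$,
\begin{equation}\label{eq:gb}
\|\gamma_\tau\|_\infty\le\kappa,\qquad\|\dot\gamma_\tau\|_\infty\le1/\tau_*,\qquad[\gamma_\tau]\le3\tau_*^{-1/4}d.
\end{equation}
To see the last bound, note that the H\"older inequality with constant $\tau_*^{-1/4}d$ holds between cell endpoints by the definition of $d$. It holds within a cell by linearity. Any interval is a union of at most three pieces of these kinds.

We now have three bounds on the absolute value of \eqref{eq:gamma}. Proposition~\ref{prop:bdd} gives $11\|\mu-\mu'\|_{\rm TV}$. The estimate for \eqref{eq:pair} gives $C\tau_*^{-1/4}d$. Proposition~\ref{prop:bv} with $r=\kappa\tau_*$ and an integration by parts give
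\[
\kappa\var g+\|u_\tau-g\|_1/\tau_*\le C\kappa\log\frac{e}{\kappa\tau_*}.
\]
Integrating each bound over $\tau$ in \eqref{eq:path} proves \eqref{eq:one}. By \eqref{eq:tp}, every limit of $\pi_\rho$ as $\rho\to1$ has no discordant pairs in its support, and so equals $\pi_1$. Hence \eqref{eq:one} also holds at $\rho=1$.

For general marginals, push them forward by nondecreasing maps of finite range that converge pointwise to the identity. Preimages of intervals are intervals, so this does not increase $D$. Weak continuity of the coupling gives \eqref{eq:one} when $h$ is continuous and $s$ is not an atom of $\mu+\mu'$. Right-continuity extends it to all $s$. Finally, continuous test functions determine the total variation of a signed measure, so \eqref{eq:one} holds for measurable $h$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(i)] There are $c>0$ and arbitrarily small $\eta>0$ for which some $\rho<1$ and some laws on $[0,1]$ satisfy $\kappa(\mu,\mu')\le\eta$, $\kappa(\nu,\nu')\le\eta$ and
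\[
\|H_\rho-H'_\rho\|_\infty\ge c\,\eta\,\frac{\log(1/\eta)}{\log\log(1/\eta)}.
\]
\item[(ii)] For outcomes in $[-2,2]^2$, with $\langle x,y\rangle$ in place of $xy$, the map $(F,G)\mapsto H_\rho$ has no sup-norm modulus of continuity that is independent of $\rho$.
\end{enumerate}
\end{proposition}

\subsection{Limit Theorems}

Let $\mu_n,\nu_n$ be the empirical measures of two independent i.i.d.\ samples of size $n$ from $\mu,\nu$. Let $\pi_{n,\rho}$ be their coupling and $H_{n,\rho}$ its distribution function. The logarithm in Theorem~\ref{thm:id} does not affect sampling error, because $d(\mu_n,\mu)$ is of order $n^{-1/2}$. The proofs of the next three theorems are in the appendix.

\begin{theorem}[Dvoretzky--Kiefer--Wolfowitz inequality for the path]\label{thm:dkw}
For all laws $\mu,\nu$ on $\R$, all $n\ge1$ and all $\lambda>0$,
\[
\PP\Bigl(\sqrt n\sup_{0\le\rho\le1}\|H_{n,\rho}-H_\rho\|_\infty>C+\lambda\Bigr)\le e^{-\lambda^2/C}.
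\]
If $\mu,\nu$ are supported in $[0,L]$, the same holds with $L^{-1}W_1(\pi_{n,\rho},\pi_\rho)$ in place of $\|H_{n,\rho}-H_\rho\|_\infty$.
\end{theorem}

No estimator has a better worst-case rate, since $H_\rho(\cdot,\infty)=F$. To describe the limit, write $\bar\R=[-\infty,\infty]$, $\theta=(\rho,s,t)$ and $Z_n(\theta)=\sqrt n\,(H_{n,\rho}-H_\rho)(s,t)$. The completed quantile--quantile curve is the closed set
\[
\Gamma=\{(s,t)\in\bar\R^2:\ F(s-)\le G(t),\ G(t-)\le F(s)\}.
\]

\begin{theorem}[CLT for the coupling, jointly in $\rho$]\label{thm:clt}
Let $\mu,\nu$ be any laws on $\R$, and let $T\subset[0,1]\times\bar\R^2$ be closed and disjoint from $\{1\}\times\Gamma$. Then $Z_n\rightsquigarrow\bZ$ in $\ell^\infty(T)$, where $\bZ$ is a tight centered Gaussian process with
\[
\E\,\bZ(\theta)\bZ(\theta')=\int u_\theta u_{\theta'}\dd\mu+\int v_\theta v_{\theta'}\dd\nu.
\]
The functions $u_\theta,v_\theta$ are centered and bounded by $11$. For $\rho<1$, $u_\theta\oplus v_\theta$ is the $L^2(\pi_\rho)$ projection of $\one\{x\le s,y\le t\}-H_\rho(s,t)$ onto the additive functions. For $\rho=1$, it is $\one\{x\le s\}-F(s)$ if $F(s)<G(t)$, and $\one\{y\le t\}-G(t)$ otherwise. Conditionally on almost every data sequence, the two-sample nonparametric bootstrap version of $Z_n$ has the same limit.
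\end{theorem}

\begin{remark}
One may take $T=[0,\bar\rho]\times\bar\R^2$ for any $\bar\rho<1$, or $T=[0,1]\times S$ for any closed $S$ disjoint from $\Gamma$. Some exclusion is necessary. If $0<F(s)=G(t)<1$, then $Z_n(1,s,t)$ converges to the minimum of two independent nondegenerate normal variables.
\end{remark}

For marginals on $[0,L]$ and $0<\rho<1$, the Sinkhorn potentials solve, for all $x,y\in[0,L]$,
\begin{equation}\label{eq:sink}
\phi_\rho(x)=\epsilon\log\int e^{(xy-\psi_\rho(y))/\epsilon}\dd\nu(y),\qquad
\psi_\rho(y)=\epsilon\log\int e^{(xy-\phi_\rho(x))/\epsilon}\dd\mu(x).
\end{equation}
The derivative $\dot\phi_\rho(x)$ is the imputed outcome $\E[Y_1\mid Y_0=x]$. It is nondecreasing, with values in $[0,L]$. Let $\phi_{n,\rho},\psi_{n,\rho}$ solve \eqref{eq:sink} for $(\mu_n,\nu_n)$.

\begin{theorem}[CLT for the potentials, uniformly in $\rho$]\label{thm:pot}
Let $\mu,\nu$ have continuous positive densities on $[0,L]$. Then, in $\ell^\infty((0,1)\times[0,L]^2)$,
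\[
\sqrt n\,(\phi_{n,\rho}\oplus\psi_{n,\rho}-\phi_\rho\oplus\psi_\rho)\rightsquigarrow\bZ_{0,\rho}\oplus\bZ_{1,\rho},
\]
a tight centered Gaussian process indexed by $(\rho,x,y)$. Moreover,
\[
\E\sup_{0<\rho<1}\int_0^L|\dot\phi_{n,\rho}-\dot\phi_\rho|\dd x=O(n^{-1/2}).
\]
\end{theorem}

\section{Application to Causal Inference}\label{sec:app}

In a randomized experiment, the two samples are the control and treatment arms. Throughout this section, $\mu,\nu$ are arbitrary laws on $[0,L]$.

\subsection{Treatment Effect Distribution}

Let $\Delta_\rho$ be the distribution function of $Y_1-Y_0$ under $\pi_\rho$. The expected gain in excess of $t$ is
\[
S_\rho(t)=\E_{\pi_\rho}(Y_1-Y_0-t)_+=\int_t^\infty(1-\Delta_\rho).
\]
Let $\Delta_{n,\rho}$ and $S_{n,\rho}$ be the plug-in estimates.

\begin{corollary}[Inference along the sensitivity path]\label{cor:ted}
\begin{enumerate}
\item[(i)] $\E\sup_{0\le\rho\le1}\int|\Delta_{n,\rho}-\Delta_\rho|\dd t\le CL/\sqrt n$.
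\item[(ii)] Let $I\subset[-L,L]$ be closed, and suppose that $\{s:0<F(s)=G(s+t)<1\}$ is Lebesgue null for every $t\in I$. Then $\sqrt n\,(S_{n,\rho}-S_\rho)(t)$ converges weakly in $\ell^\infty([0,1]\times I)$ to a tight centered Gaussian process. The bootstrap process has the same limit, conditionally almost surely.
\end{enumerate}
\end{corollary}

For positive densities, the condition in (ii) says that the rank-preserving effect distribution has no atom in $I$. When the limit is nonzero, a bootstrap quantile of its supremum gives an asymptotically exact band for $S_\rho(t)$, simultaneously in $(\rho,t)$. The band therefore remains valid when $\rho$ is chosen after seeing the data.

Part (i) has no sup-norm analogue. If $\mu=\nu$ is continuous, then $\Delta_1$ has a unit jump at zero, while $\Delta_{n,1}$ almost surely has no jump there.

\subsection{Variance Functional of the ATE Estimator}

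The variance estimator of \citet[Section 5.2]{Liang} for the average treatment effect (ATE) is based on $\Sigma_\rho=\int(x+y)^2\dd\pi_\rho$. Let $\Sigma_{n,\rho}$ be the plug-in estimate.

\begin{corollary}[Variance functional]\label{cor:var}
Suppose the quantile functions of $\mu$ and $\nu$ have no common discontinuity in $(0,1)$. Then $\sqrt n\,(\Sigma_{n,\rho}-\Sigma_\rho)$ converges weakly in $\ell^\infty([0,1])$ to a tight centered Gaussian process. The bootstrap process has the same limit, conditionally almost surely.
\end{corollary}

\begin{thebibliography}{99}\small
\bibitem[Arenas-Velilla et al.(2026)]{AMR} S.~Arenas-Velilla, A.~Munk, and L.-A. Rodr\'iguez. Distributional convergence of empirical entropic optimal transport and statistical applications. arXiv:2604.12940, 2026.
\bibitem[Belomestny(2026)]{Bel} D.~Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
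\bibitem[Bickel et al.(1991)]{BRW} P.~J. Bickel, Y.~Ritov, and J.~A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Carlier et al.(2024)]{CCL} G.~Carlier, L.~Chizat, and M.~Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.
\bibitem[Csisz\'ar(1975)]{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.
\bibitem[Deligiannidis et al.(2021)]{DDD} G.~Deligiannidis, V.~De Bortoli, and A.~Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.
\bibitem[Divol et al.(2024)]{DNP} V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855, 2024.
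\bibitem[Doyle and Snell(1984)]{DS} P.~G. Doyle and J.~L. Snell. \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
\bibitem[Eckstein and Nutz(2022)]{EN} S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 54, 2022.
\bibitem[Ghosal et al.(2022)]{GNB} P.~Ghosal, M.~Nutz, and E.~Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.}, 283, 2022. arXiv:2106.03670.
\bibitem[Goldfeld et al.(2024)]{GKRS} Z.~Goldfeld, K.~Kato, G.~Rioux, and R.~Sadhu. Limit theorems for entropic optimal transport maps and Sinkhorn divergence. \emph{Electron. J. Stat.}, 18, 2024.
\bibitem[Gonz\'alez-Sanz et al.(2022)]{GLN} A.~Gonz\'alez-Sanz, J.-M. Loubes, and J.~Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427, 2022.
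\bibitem[Gonz\'alez-Sanz et al.(2026a)]{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.
\bibitem[Gonz\'alez-Sanz et al.(2026b)]{GNS} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
\bibitem[Karlin(1968)]{Karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem[Kato and Wang(2026)]{KW} K.~Kato and B.~Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993, 2026.
\bibitem[Liang(2026)]{Liang} T.~Liang. Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548, 2026.
\bibitem[Mordant(2024)]{Mordant} G.~Mordant. The statistics of entropic optimal transport with decreasing regularisation. arXiv:2412.12007, 2024.
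\bibitem[Rigollet and Stromme(2025)]{RS} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.
\bibitem[Shorack and Wellner(1986)]{SW} G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem[Young(1936)]{Young} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:tp}}

Both proofs view $\pi$ as the conductances of an electrical network, in the sense of \citet{DS}. Fix atoms $x_1,x_2$ of $\mu$. Choose functions $V,W$ such that the signed measure $(V(x)-W(y))\pi(x,y)$ has marginals $\delta_{x_1}-\delta_{x_2}$ and $0$. By the definition of the projection,
\begin{equation}\label{eq:recip}
u(x_1)-u(x_2)=\sum_{x,y}f(x,y)\,(V(x)-W(y))\,\pi(x,y).
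\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bdd}]
Since the second marginal vanishes, $W(y)=\sum_{x'}V(x')\pi(x',y)/\nu(y)$. For any set $S$, antisymmetry then gives
\begin{equation}\label{eq:cut}
\sum_{x\in S}(V(x)-W(y))\pi(x,y)=\sum_{x\in S,\,x'\notin S}\frac{\pi(x,y)\pi(x',y)}{\nu(y)}\,(V(x)-V(x')).
\end{equation}
The matrix $c(x,x')=\sum_y\pi(x,y)\pi(x',y)/\nu(y)$ is symmetric and TP$_2$. For a pair $e=(x,x')$, call the larger of $V(x),V(x')$ its \emph{top} and the smaller its \emph{bottom}. Call $j_e=c(x,x')|V(x)-V(x')|$ its \emph{current}. Summing \eqref{eq:cut} over $y$ with $S=\{V>\lambda\}$ or $S=\{V\ge\lambda\}$ gives, for sums over unordered pairs,
\begin{equation}\label{eq:level}
\sum_{\text{bottom}\le\lambda<\text{top}}j_e\le1,\qquad\sum_{\text{bottom}<\lambda\le\text{top}}j_e\le1.
\end{equation}

Consider the pairs with $x\le s<x'$. Give such a pair type $+$ if $V(x)>V(x')$, and type $-$ if $V(x)<V(x')$. Let $J_\pm$ be the total current of each type. Taking $S=\{x\le s\}$ in \eqref{eq:cut} and using \eqref{eq:recip}, we get
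\[
|u(x_1)-u(x_2)|\le J_++J_-,\qquad|J_+-J_-|\le1.
\]
It suffices to show $\min(J_+,J_-)\le5$. Suppose that both exceed $5$.

Let $\lambda_\pm$ be the least $\lambda$ such that the pairs of type $\pm$ with top at most $\lambda$ carry current more than $2$. Those with top below $\lambda_\pm$ carry at most $2$. By \eqref{eq:level}, those with bottom at least $\lambda_\pm$ carry more than $2$. Subtract $\min(\lambda_+,\lambda_-)$ from $V$. We obtain families $\mathcal A,\mathcal B$ of opposite types, each carrying more than $2$, with all values of $V$ nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$.

Let $r>0$ be the least number such that, in one of the two families, the pairs with both values in $[-r,r]$ carry at least $1/2$. Replacing $V$ by $-V$ preserves \eqref{eq:level}, so we may assume that this family is $\mathcal B$. Call these pairs $\mathcal B'$. Then $r\sum_{\mathcal B'}c\ge1/2$. The pairs of $\mathcal A$ with top below $r$ carry less than $1/2$. By \eqref{eq:level}, the set $\mathcal A'$ of those with bottom at least $r$ carries more than $1/2$.

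Take $e=(x,x')\in\mathcal A'$ and $e'=(z,z')\in\mathcal B'$. Since $x<z'$ and $z<x'$, total positivity gives $c(x,x')c(z,z')\le c(x,z)c(x',z')$. The types are opposite. So one of the pairs $(x,z)$, $(x',z')$ joins the top of $e$ to the bottom of $e'$, and its difference of values is at least $|V(x)-V(x')|$. The other has difference at least $r$. Therefore
\[
j_e\cdot r\,c(z,z')\le j_{(x,z)}\,j_{(x',z')}.
\]
Sum over $e$ and $e'$. The left side exceeds $1/4$. Every pair on the right has $\text{bottom}\le0<\text{top}$. The first has both endpoints at most $s$, and the second has both above $s$. By \eqref{eq:level}, the right side is at most a product of two nonnegative numbers whose sum is at most $1$. This is at most $1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Integrating $\one\{V(x)>\lambda\}-\one\{W(y)>\lambda\}$ against $(V(x)-W(y))\pi$ gives
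\begin{equation}\label{eq:level2}
\sum_{\min(V(x),W(y))\le\lambda<\max(V(x),W(y))}|V(x)-W(y)|\,\pi(x,y)\le1\qquad\text{for all }\lambda.
\end{equation}
Let $\lambda_0$ be a median of $W(y')$ under $\pi$ conditioned on $B$, and put $\lambda_\pm=\lambda_0\pm4/c$. By \eqref{eq:level2}, the pairs with $W(y')\le\lambda_0$ and $V(x')>\lambda_+$ have mass at most $c/4$. Hence $B'=\{(x',y')\in B:V(x')\le\lambda_+,\ W(y')\le\lambda_+\}$ has mass at least $c/4$. It follows that
\[
\frac c4\sum_A(V(x)-\lambda_+)_+\,\pi(x,y)\le\vartheta\sum_{A\times B'}(V(x)-\lambda_+)_+\,\pi(x,y')\,\pi(x',y)\le\vartheta.
\]
In the last step, the sum over $(x,y')$ is bounded by \eqref{eq:level2} at $\lambda_+$, and the sum over $(x',y)$ is at most one. Exchanging the roles of these two pairs gives the same bound for $(W(y)-\lambda_+)_+$. Changing signs gives it for $(\lambda_--V(x))_+$ and $(\lambda_--W(y))_+$.

Now $|V(x)-W(y)|$ is at most $8/c$ plus these four terms. Summing the hypothesis over $A\times B$ gives $\pi(A)\le\vartheta/c$. So \eqref{eq:recip} yields $\osc u\le8\vartheta/c^2+16\vartheta/c\le24\vartheta/c^2$. The argument for $v$ is symmetric.
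\end{proof}

\subsection{Proofs for Section~\ref{sec:rank}}

The reflection $(a,b)\mapsto(1-a,1-b)$ preserves rank kernels, up to their values at cell endpoints. Up to sign, it also preserves the class of influence functions under study. Indeed, $\one\{x\le s\}h(y)=h(y)-\one\{x>s\}h(y)$, and a function of $y$ alone has $u=0$.

\begin{proof}[Proof of Lemma~\ref{lem:ker}]
Total positivity says that $p(a,b')/p(a,b)$ is nondecreasing in $a$ when $b\le b'$. Integrating the TP$_2$ inequality gives (i). It also shows that $p(a,b)/(1-\Phi(a,b))$ is nonincreasing in $a$.

(ii) For $a\ge t'$ and $a'\in(t,t']$, part (i) gives $\Phi(a,t)\Phi(a',t')\le\Phi(a',t)\Phi(a,t')$. Integrate over $a'$, using
\[
\int_t^{t'}\Phi(a',t)\dd a'\le m(t)\le\ell,\qquad\int_t^{t'}\Phi(a',t')\dd a'\ge t'-t-m(t')\ge200\ell.
\]
This proves the first claim. For $a\le t$, monotonicity gives $(t'-t)(1-\Phi(a,t'))\le m(t')$, which proves the second.

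(iii) Let $a\ge b$. Integrating $p(a,b)p(a',b')\le p(a',b)p(a,b')$ over $a'\le b<b'$ gives
\begin{equation}\label{eq:dens}
p(a,b)\,m(b)\le1-\Phi(a,b).
\end{equation}
Hence, for $b\le a<a'$,
\[
p(a',b)-p(a,b)\le\frac{p(a,b)}{1-\Phi(a,b)}\bigl(\Phi(a,b)-\Phi(a',b)\bigr)\le\frac{\Phi(a,b)-\Phi(a',b)}{m(b)}.
\]
So the positive variation of $p(\cdot,b)$ on $[\sigma,1]$ is at most $\Phi(\sigma,b)/m(b)$. The variation of a nonnegative function is at most its initial value plus twice its positive variation. This proves the second claim. For $\sigma=b$, the bound is at most $2/m(b)$ by \eqref{eq:dens}. The argument does not depend on which cell owns an endpoint, so reflection gives the same bound on $(0,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
In this proof, $\Phi$ and $m$ refer to $k$. By reflection, it suffices to integrate over $(\sigma,1]$. Let $t_0$ be the first $t\ge\sigma$ with $m(t)\le\ell$. As long as $t_j+201\ell\le1$, let $t_{j+1}$ be the first $t\ge t_j+201\ell$ with $m(t)\le\ell$. Let $\omega_j$ be the oscillation of $u$ on $(t_j,1]$, taken to be zero if $t_j=1$. Set $\omega_{-1}=12$ and $\xi=0.995$. We claim that
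\begin{equation}\label{eq:decay}
\omega_j\le12\,\xi^{\,j-3}.
\end{equation}
The intervals $[t_j,t_j+201\ell)$ cover $\{t\ge\sigma:m(t)\le\ell\}$. So the claim bounds the integral by $201\ell\sum_{j\ge0}\omega_j\le C\ell$.

For $j\le3$, \eqref{eq:decay} follows from Proposition~\ref{prop:bdd}. Fix $j\ge4$. We use a Doeblin-type coupling argument.

\emph{Step 1: an interval where the chain mixes.} By symmetry of $k$, $\dot m(t)=1-2\Phi(t,t)$ almost everywhere. Hence the mean of $\Phi(t,t)$ over each $[t_i,t_{i+1}]$ is within $1/402$ of $1/2$. Choose
\[
z\in[t_{j-3},t_{j-2}]\ \text{ with }\ \Phi(z,z)\le\tfrac35,\qquad z'\in[t_{j-1},t_j]\ \text{ with }\ \Phi(z',z')\ge\tfrac25.
\]
Let $\alpha$ be the supremum of $\{z\}\cup\{t\in[z,z']:\Phi(t,t)\le1/5\}$. Since $t\mapsto\Phi(t,t)$ is left-continuous, either $\alpha=z$ or $\Phi(\alpha,\alpha)\le1/5$. In the first case, $\Phi(\alpha,z')\ge1-\delta$ by Lemma~\ref{lem:ker}(ii). In the second, $\Phi(\alpha,z')\ge\Phi(z',z')\ge2/5$. In both cases $\Phi(\alpha,\alpha)\le3/5$, and there is $\alpha'\in(\alpha,z']$ with
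\[
\Phi(\alpha,\alpha')=\Phi(\alpha,\alpha)+\tfrac15.
\]
By the choice of $\alpha$, we have $\Phi(\alpha',\alpha')>1/5$. Thus $1/5\le\Phi(a,\alpha')\le4/5$ for all $a\in[\alpha,\alpha']$.

For $a<a'$ in this interval, the ratio $k(a',\cdot)/k(a,\cdot)$ is nondecreasing. It is therefore at most one throughout $(0,\alpha']$, or at least one throughout $(\alpha',1]$. Either way,
\begin{equation}\label{eq:overlap}
\int_0^1\min\{k(a,b),k(a',b)\}\dd b\ge\tfrac15.
\end{equation}

\emph{Step 2: stopping the chain.} Start the Markov chain with kernel $k$ at $a>t_j$. Let $A^\circ$ be its position at its first visit to $(0,\alpha']$. The time of this visit is integrable because $k$ is bounded below. If $A^\circ>\alpha$, take one more step and call the result $A^*$. Otherwise set $A^*=A^\circ$.

The law of $A^\circ$ is a mixture of the laws $k(a'',\cdot)$ conditioned on $(0,\alpha']$, with $a''>\alpha'$. Lemma~\ref{lem:ker}(i) gives
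\[
\PP(A^\circ\le\alpha)\le\Phi(\alpha,\alpha)/\Phi(\alpha,\alpha')\le\tfrac34.
\]
Together with \eqref{eq:overlap}, this shows that the laws of $A^*$ from any two starting points in $(t_j,1]$ are within $19/20$ in total variation.

For $a''>\alpha$ and $1\le i\le j-3$, iterating Lemma~\ref{lem:ker}(ii) gives $\Phi(a'',t_{j-3-i})\le\delta^i\Phi(a'',\alpha)$. Apply this to the last step, separately on $\{A^\circ\le\alpha\}$ and on its complement. We obtain
\begin{equation}\label{eq:tail}
\PP(A^*\le t_{j-3-i})\le\delta^i.
\end{equation}
All positions before $A^*$ exceed $\alpha\ge\sigma$. Optional stopping in \eqref{eq:poisson} therefore gives
\[
|u(a)-\E u(A^*)|\le\PP(A^*\le\sigma).
\]

\emph{Step 3: the recursion.} Let $u^\flat$ be $u$ truncated at its minimum and maximum over $(t_{j-4},1]$. For $1\le i\le j-4$, we have $|u-u^\flat|\le\omega_{j-4-i}$ on $(t_{j-4-i},t_{j-3-i}]$. On $(0,t_0]$, we have $|u-u^\flat|+1\le\omega_{-1}$. By \eqref{eq:tail},
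\[
|u(a)-\E u^\flat(A^*)|\le\sum_{i=1}^{j-3}\delta^i\omega_{j-4-i}.
\]
Since $\osc u^\flat=\omega_{j-4}$, comparing two starting points yields
\[
\omega_j\le\tfrac{19}{20}\,\omega_{j-4}+2\sum_{i=1}^{j-3}\delta^i\omega_{j-4-i}.
\]
Finally, $19/20+2\sum_{i\ge1}(\delta/\xi)^i<0.961<\xi^4$. So \eqref{eq:decay} follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
Call $w$ \emph{thin} for a rank kernel if $\int_{\{m\le\ell\}}|w|\le C\ell$ for all $\ell>0$. Summing over dyadic ranges of $m$ then gives
\begin{equation}\label{eq:thin}
\int_{\{m>r\}}|w|/m\le C\log(e/r).
\end{equation}
By Lemma~\ref{lem:ker}(iii), $P(w\one\{m>r\})$ has variation at most $C\log(e/r)$. The remainder $P(w\one\{m\le r\})$ has $L^1$ norm at most $Cr$. Thus $Pw$ has the required approximation whenever $w$ is thin.

With $q(b)=\int_0^\sigma p(a,b)\dd a$, equation \eqref{eq:poisson} reads
\[
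u=K\bar u+K(u-\bar u)+\one_{(0,\sigma]}\,P(h(1-q))-\one_{(\sigma,1]}\,P(hq).
\]
The first term is monotone, with variation at most $11$. In the second, $u-\bar u$ is thin for $k$ by Proposition~\ref{prop:loc}. The third is a reflection of the fourth. It remains to approximate $P(hq)$ on $(\sigma,1]$. Our approximants are bounded by one, so cutting them off at $\sigma$ adds only a constant to the variation. From here on, $m$ and $\Phi$ refer to $p$.

The function $hq\one_{(\sigma,1]}$ is thin. Indeed, if $t$ is the first point of $[\sigma,1]$ with $m(t)\le\ell$, then $\int_t^1q\le m(t)\le\ell$.

For $w=hq\one_{(0,\sigma]}$, we first show that $\Phi(\sigma,\cdot)\one_{(0,\sigma]}$ is thin. Choose points $\sigma\ge t_0>t_1>\cdots$ as in the previous proof, but moving left. Lemma~\ref{lem:ker}(ii) gives $\Phi(\sigma,t_j)\le\delta^j$, and the intervals $(t_j-201\ell,t_j]$ cover $\{b\le\sigma:m(b)\le\ell\}$. Thinness follows. By Lemma~\ref{lem:ker}(iii) and \eqref{eq:thin}, the variation of $P(w\one\{m>r\})$ on $[\sigma,1]$ is at most
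\[
\int_{\{b\le\sigma,\ m(b)>r\}}\Bigl(p(\sigma,b)+\frac{2\Phi(\sigma,b)}{m(b)}\Bigr)\dd b\le C\log(e/r).
\]
Finally, let $t$ be the last point of $[0,\sigma]$ with $m(t)\le r$. Then
\[
\int_\sigma^1|P(w\one\{m\le r\})|\le\iint_{b\le t<a}p=m(t)\le r.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Let $N$ be large and even, $q=N^{-3}$ and $\zeta=q^{4N}$. For $0\le i,j\le N$, put
\[
M(i,j)=q^{(i-j)^2+2i+2j}=q^{4\max(i,j)-1+(|i-j|-1)^2}.
\]
Its total mass lies in $[1,2]$. Let $e_i=(-1)^i\zeta\min(i,N+1-i)$ for $0\le i\le N+1$. Define $z_0=1$ and $z_{i-1}z_i=1+e_iq^{1-4i}$, and put $M'(i,j)=M(i,j)z_iz_j$. Summing a geometric series gives $|\log z_i|\le CN\zeta q^{1-4i}\le CNq$.

The difference $M'-M$ equals $e_i$ at $(i-1,i)$ and at $(i,i-1)$. Each other entry is at most $CN\zeta q$ in absolute value, so these entries contribute at most $C\zeta$ in total. Up to that error, the $i$th row and column sums are $e_i+e_{i+1}$. This sequence consists of two alternating runs of $\pm\zeta$, separated by a zero. Hence all cumulative row and column sums of $M'-M$ are $O(\zeta)$. On the other hand, $M'-M$ gives mass $e_{N/2}+O(\zeta)$ to $\{i<N/2\le j\}$, and $|e_{N/2}|=N\zeta/2$.

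Normalizing $M$ and $M'$ changes these estimates by a bounded factor and an error $O(\zeta)$. Place the entries at the points $(i/N,j/N)$. Both matrices are then the couplings $\pi_\rho$ of their own marginals, with $1/\epsilon=6N^2\log N$. Since $\log(1/\zeta)=12N\log N$, the claim follows with $\eta=C\zeta$.

(ii) Let $U,U'$ be uniform on $[-1,1]$, and let $\epsilon<1$. Let $\mu$ be the law of $U(1,1)$, and let $\nu^\pm$ be the law of $U'(1,-1)\pm\epsilon U'(1,1)$. As $\epsilon\to0$, both $\nu^\pm$ converge weakly to one law with a continuous distribution function. So their distribution functions become uniformly close.

In terms of $(U,U')$, the kernel $e^{\langle x,y\rangle/\epsilon}$ is $e^{\pm2UU'}$, which does not depend on $\epsilon$. By strict total positivity, the two couplings give probabilities $1/4\pm c$ to $\{U\le0,U'\le0\}$, for a fixed $c>0$. This is the event that the first coordinates of both outcomes are nonpositive.
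\end{proof}

For the remaining proofs, put $R_n=\sqrt n\,\{d(\mu_n,\mu)+d(\nu_n,\nu)\}$. Lemma~\ref{lem:emp} below shows that $\E R_n\le C$.

\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
Both suprema can be taken over countable sets, by weak continuity in $\rho\in[0,1)$ and right-continuity in $(s,t)$. They are therefore measurable. By Theorem~\ref{thm:id}, each is at most $CR_n/\sqrt n$, and so has mean at most $C/\sqrt n$. Replacing one observation changes one empirical marginal by at most $1/n$ in total variation. By the same theorem, it changes each supremum by at most $C/n$. McDiarmid's bounded differences inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We use the almost sure representation of Donsker's theorem \citep[Section 3.1]{SW}. There are independent versions $\alpha_n^0,\alpha_n^1$ of the uniform empirical process that converge uniformly, almost surely, to independent Brownian bridges. We may take $\sqrt n(F_n-F)=\alpha_n^0\circ F$ and $\sqrt n(G_n-G)=\alpha_n^1\circ G$.

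Let $\bB_0$ be the first bridge, interpolated linearly across each interval $[F(x-),F(x)]$. Define $\bB_1$ likewise from $G$. Their paths are $1/3$-H\"older, so they are tight Gaussian elements of $\cC$. With $u_\theta,v_\theta$ from Lemma~\ref{lem:diff} below, set
\[
\bZ(\theta)=\langle u_\theta,\bB_0\rangle+\langle v_\theta,\bB_1\rangle,
\]
and put $\bZ=0$ on $\{1\}\times\Gamma$. This is a bounded linear image of $(\bB_0,\bB_1)$. It is therefore a tight centered Gaussian element of $\ell^\infty([0,1]\times\bar\R^2)$.

The partial sum $\int E_ju_\theta\dd\bB_0$ is the Wiener integral, against the original bridge, of $E_ju_\theta$ averaged over the cells of the atoms. These integrands converge in $L^2$ to $u_\theta$, because $u_\theta$ is constant on those cells. This gives the stated covariance.

Fix $M$, and apply Lemma~\ref{lem:diff} along the random set of indices with $R_n\le M$. It gives
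\begin{equation}\label{eq:as}
\one\{R_n\le M\}\sup_T|Z_n-\bZ|\to0,
\end{equation}
on one event of probability one that works for all admissible $T$ and all $M$. Since $\PP(R_n>M)\le C/M$, the supremum tends to zero in probability.

For the bootstrap, fix data for which $F_n\to F$ and $G_n\to G$ uniformly. The resampled marginals can be represented by $\sqrt n(F_n^*-F_n)=\alpha_n^0\circ F_n$, which tends uniformly to $\bB_0\circ F$, and likewise for $G$. Lemma~\ref{lem:emp} holds conditionally, with the same constant. Lemma~\ref{lem:diff} allows both pairs of marginals to vary with $n$. So the same argument applies.
\end{proof}

From now on we work in this representation. As above, it suffices to prove almost sure convergence along subsequences on which $R_n$ is bounded. By Fatou's lemma, such subsequences exist almost surely; in particular, $\bZ$ is Borel in $(s,t)$. Along them, $Z_n$ is uniformly bounded by Theorem~\ref{thm:id}. Call $\theta$ \emph{regular} if, along every such subsequence, $Z_n-\bZ\to0$ uniformly on a neighborhood of $\theta$. By \eqref{eq:as}, every point outside $\{1\}\times\Gamma$ is regular.

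\begin{proof}[Proof of Theorem~\ref{thm:pot}]
We drop the index $\rho$. Constants $C'$ depend only on $L$ and on the bounds for the densities $\dot F,\dot G$.

\emph{Step 1: variation bounds.} Let $(\phi^\circ,\psi^\circ)$ be the potentials for $(\mu_n,\nu)$, and let $\pi^\circ$ be the coupling. Since $xh(y)=Lh(y)-\int_0^L\one\{x\le s\}h(y)\dd s$, inequality \eqref{eq:one} gives
\[
\int|\dot\psi^\circ-\dot\psi|\dd\nu=\sup_{|h|\le1}\int xh(y)\dd(\pi^\circ-\pi)\le CL\,d(\mu_n,\mu).
\]
Thus $\var(\psi^\circ-\psi)\le C'R_n/\sqrt n$. Next, interpolate in \eqref{eq:sink}, as in the proof of Theorem 4.2 of \citet{Liang}:
\[
(\phi^\circ-\phi)(x)=-\int_0^1\!\!\int(\psi^\circ-\psi)(y)\,w_\tau(x,\mathrm dy)\dd\tau.
\]
Here $w_\tau(x,\cdot)$ is the probability measure proportional to $e^{(xy-(1-\tau)\psi(y)-\tau\psi^\circ(y))/\epsilon}\nu(\mathrm dy)$. This kernel is stochastically increasing in $x$, so it maps monotone functions to monotone functions of no larger oscillation. The Jordan decomposition then gives $\var(\phi^\circ-\phi)\le\var(\psi^\circ-\psi)$.

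With the roles of the coordinates exchanged, \eqref{eq:one} also gives $\int|\dot\phi_n-\dot\phi^\circ|\dd\mu_n\le CL\,d(\nu_n,\nu)$. The integrand has variation at most $2L$. Replacing $\mu_n$ by $\mu$ therefore costs at most $2L\kappa(\mu_n,\mu)$. Combining these bounds, and using symmetry for $\psi_n-\psi$, we find that uniformly in $\rho$,
\begin{equation}\label{eq:varb}
\var(\phi_n-\phi)+\var(\phi^\circ-\phi)+\var(\psi_n-\psi)+\var(\psi^\circ-\psi)\le C'R_n/\sqrt n.
\end{equation}
This proves the last claim of the theorem.

\emph{Step 2: convergence up to constants.} Write $\beta_n=\sqrt n(F_n-F)$. Since $\int_{[0,s]}\dot\phi\dd\mu=LF(s)-\int_0^LH(s,t)\dd t$, and likewise for the empirical objects,
\[
M_n(\rho,s):=\sqrt n\int_0^s(\dot\phi_n-\dot\phi)\dd\mu=L\beta_n(s)-\int_0^LZ_n(\rho,s,t)\dd t-\int_{[0,s]}\dot\phi_n\dd\beta_n.
\]
For each $s$, at most one $t\in[0,L]$ has $(s,t)\in\Gamma$. Dominated convergence gives $\int_0^L|Z_n-\bZ|(\rho_n,s_n,t)\dd t\to0$ along every convergent sequence $(\rho_n,s_n)$ in $[0,1]\times[0,L]$. By compactness, the second term converges uniformly.

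For the third term, any $w\in C^1[0,L]$ satisfies
\[
\Bigl|\int_{[0,s]}(\dot\phi_n-\dot\phi)\dd\beta_n\Bigr|\le4L\|\beta_n-w\|_\infty+\|\dot w\|_\infty\var(\phi_n-\phi).
\]
Taking $w$ close to $\bB_0\circ F$ and using \eqref{eq:varb}, we see that the left side vanishes uniformly. Also, $\int_{[0,s]}\dot\phi\dd\beta_n=\dot\phi(s)\beta_n(s)-\int_0^s\beta_n\dd\dot\phi$ converges uniformly. Hence $M_n$ converges uniformly in $(\rho,s)$ to a bounded linear image $\mathbf M$ of $(\bB_0,\bB_1)$.

Now
\[
\sqrt n\,\{(\phi_n-\phi)(s)-(\phi_n-\phi)(0)\}=\int_0^s(1/\dot F)\dd M_n(\rho,\cdot),
\]
and $\var M_n(\rho,\cdot)\le C'R_n$. Choose $C^1$ functions $w_i\to1/\dot F$ uniformly. For fixed $i$, integration by parts shows that $\int_0^sw_i\dd M_n\to\int_0^sw_i\dd\mathbf M$ uniformly. The error from replacing $1/\dot F$ by $w_i$ is at most $C'R_n\|w_i-1/\dot F\|_\infty$. So the displayed process converges uniformly to $\lim_i\int_0^sw_i\dd\mathbf M$.

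The same argument applies to $\psi_n-\psi$ on the same probability space. The pair of limits is an almost sure uniform limit of tight centered Gaussian elements. It is therefore tight, centered and Gaussian. The same holds after we center the two functions under $\mu$ and $\nu$.

\emph{Step 3: the constant.} Let $\Omega(\mu,\nu)=\int\phi\dd\mu+\int\psi\dd\nu$ be the optimal value in \eqref{eq:def}. By the Gibbs variational inequality, $\Omega(\mu,\nu)\le\int\tilde\phi\dd\mu+\int\tilde\psi\dd\nu$ for every continuous pair that satisfies one of the two equations \eqref{eq:sink}. Each equation involves only one marginal. Hence
\begin{align*}
\int\phi^\circ\dd(\mu_n-\mu)&\le\Omega(\mu_n,\nu)-\Omega(\mu,\nu)\le\int\phi\dd(\mu_n-\mu),\\
\int\psi_n\dd(\nu_n-\nu)&\le\Omega(\mu_n,\nu_n)-\Omega(\mu_n,\nu)\le\int\psi^\circ\dd(\nu_n-\nu).
\end{align*}
The constant $\int(\phi_n-\phi)\dd\mu+\int(\psi_n-\psi)\dd\nu$ removed by centering equals
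\[
\Omega(\mu_n,\nu_n)-\Omega(\mu,\nu)-\int\phi_n\dd(\mu_n-\mu)-\int\psi_n\dd(\nu_n-\nu).
\]
By the two displayed inequalities, \eqref{eq:varb} and integration by parts, its absolute value is at most $C'R_n^2/n$. It is negligible at scale $n^{-1/2}$, uniformly in $\rho$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Corollaries~\ref{cor:ted} and \ref{cor:var}]
The integral in Corollary~\ref{cor:ted}(i) is the $W_1$ distance between the two effect distributions. Since $(x,y)\mapsto y-x$ is Lipschitz, the bound follows from Theorem~\ref{thm:dkw}.

Suppose that $F$ near $s$ and $G$ near $t$ are both identically $0$, or both identically $1$. Then $Z_n=\bZ=0$ nearby, so $(1,s,t)$ is regular. At continuity points of $F$ and $G$, membership in $\Gamma$ means $F(s)=G(t)$. Hence, outside countably many values of $s$ and of $t$, the point $(\rho,s,t)$ is regular unless $0<F(s)=G(t)<1$.

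For $|t|\le L$,
\[
S_\rho(t)=\int_0^{2L}\{F(s)-H_\rho(s,s+t)\}\dd s.
\]
Let $(\rho_n,t_n)\to(\rho,t)$ in $[0,1]\times I$. By hypothesis, $(\rho,s,s+t)$ is regular for almost every $s$. Dominated convergence gives $\int_0^{2L}|Z_n-\bZ|(\rho_n,s,s+t_n)\dd s\to0$. By compactness, $\sqrt n(S_{n,\rho}-S_\rho)(t)$ converges uniformly to
\[
\int_0^{2L}\{\bB_0(F(s))-\bZ(\rho,s,s+t)\}\dd s,
\]
which is a bounded linear image of $(\bB_0,\bZ)$.

Next, $\Sigma_\rho$ is a sum of marginal moments and $2\iint_{[0,L]^2}\{1-F(s)-G(t)+H_\rho(s,t)\}\dd s\dd t$. By Fubini's theorem, the set $\{0<F(s)=G(t)<1\}$ has positive area only if $F$ and $G$ are flat at a common level in $(0,1)$. The hypothesis excludes this, so the same argument applies.

Both arguments use only \eqref{eq:as}, the bound on $Z_n$, and the convergence of the marginal processes. They therefore apply to the bootstrap as well.
\end{proof}

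\subsection{Proofs of Auxiliary Lemmas}

\begin{lemma}[Empirical marginals]\label{lem:emp}
For every law $\mu$ on $\R$, $\E\,d(\mu_n,\mu)\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Nondecreasing maps do not increase $d$, so we may take $\mu$ uniform on $(0,1]$. Let $X_j$ be the maximum of $|\mu_n(I)-\mu(I)|$ over the dyadic intervals of length $2^{-j}$. Bernstein's inequality and a union bound give
\[
\E X_j\le C\bigl\{\sqrt{(j+1)2^{-j}/n}+(j+1)/n\bigr\}.
\]
Let $J=\lceil\log_2n\rceil$. Any interval is a disjoint union of at most two dyadic intervals of each length $2^{-j}$, $j\le J$, and at most two remainders. Each remainder lies in a dyadic interval of length $2^{-J}$, so its $(\mu_n+\mu)$-mass is at most $X_J+2/n$. Consequently,
\[
d(\mu_n,\mu)\le2\sum_{j\le J}2^{j/4}X_j+2(X_J+2/n)^{3/4}.
\]
The expectation of the right side is at most $C\{n^{-1/2}+n^{-3/4}\log(2n)\}\le C/\sqrt n$.
\end{proof}

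\begin{lemma}[Uniform differentiability]\label{lem:diff}
Let $\mu,\nu,T$ be as in Theorem~\ref{thm:clt}. The functions $u_\theta,v_\theta$ described there exist and, composed with the quantile functions, belong to $\cU$. Let $\gamma_0,\gamma_1\in\cC$ be affine on each $[F(x-),F(x)]$ and each $[G(y-),G(y)]$, respectively. Suppose that, along some sequence of integers $n\to\infty$:
\begin{enumerate}
\item[(a)] $\kappa(\mu_n^i,\mu)\to0$ and $\kappa(\nu_n^i,\nu)\to0$ for $i=0,1$;
\item[(b)] $\sqrt n\,\{d(\mu_n^0,\mu_n^1)+d(\nu_n^0,\nu_n^1)\}$ is bounded;
\item[(c)] $\sqrt n(F_n^1-F_n^0)\to\gamma_0\circ F$ and $\sqrt n(G_n^1-G_n^0)\to\gamma_1\circ G$ uniformly.
\end{enumerate}
Then $\Lambda_n(\theta):=\sqrt n\,(H_{n,\rho}^1-H_{n,\rho}^0)(s,t)\to\langle u_\theta,\gamma_0\rangle+\langle v_\theta,\gamma_1\rangle$ uniformly on $T$.
\end{lemma}

\begin{proof}
\emph{Step 1: finite supports.} Choose a finite grid whose complementary intervals each have mass at most $1/n$ under $\mu_n^0$ and $\mu_n^1$. Round both measures up to this grid, sending points above it to its largest point. This moves each measure by at most $1/n$ in $\kappa$ and does not increase $d$. Do the same for $\nu_n^0,\nu_n^1$. Conditions (a)--(c) persist. By Theorem~\ref{thm:id}, $\Lambda_n$ changes by $O(n^{-1/2}\log n)$ uniformly. We may thus assume that all four measures have finite support.

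Fix $\tau\in(0,1)$. Let $\mu_{n,\tau},\nu_{n,\tau}$ be the interpolated marginals, and let $\gamma_{n,\tau}$ be the function in \eqref{eq:gamma} for the pair $\mu_n^0,\mu_n^1$. By \eqref{eq:gb} and (b), $[\sqrt n\,\gamma_{n,\tau}]=O(\tau_*^{-1/4})$, uniformly in $n$ and $\tau$. By (a) and (c), any uniform limit point agrees with $\gamma_0$ at all points $F(x-),F(x)$, and is affine between them. These intervals cover $(0,1)$. The Arzel\`a--Ascoli theorem therefore gives $\sqrt n\,\gamma_{n,\tau}\to\gamma_0$ uniformly. The same holds for the second marginal.

In Steps 2 and 3, we take $\theta_n=(\rho_n,s_n,t_n)\to\theta=(\rho,s,t)$ in $T$, with $F(s_n)\to\sigma$ and $G(t_n)\to\sigma'$. We show that $\Lambda_n(\theta_n)$ has a limit that depends only on $(\theta,\sigma,\sigma')$. When $\rho_n<1$, let $p_n$ be the rank kernel of the coupling of $(\mu_{n,\tau},\nu_{n,\tau})$ at $\rho_n$. Let $u_n,v_n\in\cU$ be the influence functions of $\one\{x\le s_n,y\le t_n\}$ under that coupling.

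\emph{Step 2: $\rho<1$.} Let $p(a,b)>0$ be the density $\mathrm d\pi_\rho/\mathrm d(\mu\otimes\nu)$ evaluated at $(F^{-1}(a),G^{-1}(b))$. The distribution functions of the $p_n$ are equi-Lipschitz. By weak continuity of the coupling and (a), any limit point equals $H_\rho(x,y)$ at $(F(x),G(y))$. This holds first at continuity points, and then everywhere by right-continuity. The limit is also affine in each variable across the cell of each atom. These properties determine the distribution function of $p$. Hence $p_n\to p$ weakly as measures.

Let $(u,v)$ be an $L^1$ limit point of $(u_n,v_n)$ in the compact set $\cU^2$, and put $f=\one\{a\le\sigma,b\le\sigma'\}$. All the kernels have uniform marginals. We can therefore replace $u_n,v_n$ and the two indicator factors by fixed continuous functions, with an error that is arbitrarily small for large $n$. The normal equations then pass to the limit:
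\[
\iint\Bigl(f-\iint fp-u\oplus v\Bigr)(w\oplus w')\,p=0\qquad\text{for all continuous }w,w'.
\]
By density, this holds for all $w,w'\in L^2$. Since $p>0$, it determines the centered pair $(u,v)$. Thus the whole sequence converges, and the limit does not depend on $\tau$. Each $u_n$ is constant on $(F_{n,\tau}(x-),F_{n,\tau}(x)]$, so $u$ is constant on the cell of each atom of $\mu$. The same holds for $v$.

For constant $\theta_n=\theta$, this constructs $u_\theta,v_\theta$; note that (a)--(c) can always be met by taking $\mu_n^i=\mu$ and $\nu_n^i=\nu$. In general, \eqref{eq:path}, \eqref{eq:gamma}, continuity of the pairing and dominated convergence in $\tau$ give
\[
\Lambda_n(\theta_n)\to\langle u,\gamma_0\rangle+\langle v,\gamma_1\rangle.
\]

\emph{Step 3: $\rho=1$.} Here $(s,t)\notin\Gamma$, and by symmetry we may assume $F(s)<G(t-)$. Choose real numbers $s<s'<s''$ and $t''<t'<t$ with $G(t'')-F(s'')=2c>0$. Take $n$ so large that $s_n\le s'$ and $t_n\ge t'$.

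Along indices with $\rho_n=1$, we eventually have $H_{n,1}^i(s_n,t_n)=F_n^i(s_n)$. So $\Lambda_n(\theta_n)\to\gamma_0(\sigma)$.

Along the other indices, apply Proposition~\ref{prop:small} with $A=\{x\le s_n,y>t_n\}$ and $B=\{x>s'',y\le t''\}$. The mass of $B$ is at least $G_{n,\tau}(t'')-F_{n,\tau}(s'')\ge c$ for large $n$. By \eqref{eq:tp}, we may take
\[
\vartheta=\exp\{-(s''-s')(t'-t'')/\epsilon(\rho_n)\}\to0.
\]
Since $\one\{x\le s_n,y\le t_n\}=\one\{x\le s_n\}-\one_A$, it follows that $u_n\to\one_{(0,\sigma]}-\sigma$ and $v_n\to0$ in $L^1$. As in Step 2, $\Lambda_n(\theta_n)\to\langle\one_{(0,\sigma]}-\sigma,\gamma_0\rangle=\gamma_0(\sigma)$.

\emph{Step 4: uniformity.} Constant sequences $\theta_n$ give the claimed limit pointwise. Suppose that $(\Lambda_n)$ is not uniformly Cauchy on $T$. Then there are $n_i,n_i'\to\infty$ and $\theta_i\in T$ with $|\Lambda_{n_i}(\theta_i)-\Lambda_{n_i'}(\theta_i)|$ bounded away from zero. Since $T$ is compact, $(\theta_i,F(s_i),G(t_i))$ converges along a subsequence. By Steps 2 and 3, both terms then have the same limit, a contradiction.
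\end{proof}

\end{document}
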